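# Approximate Expressive Completeness of Fuzzy Dynamic Logic for Fuzzy Bisimulations over the Łukasiewicz Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the Łukasiewicz structure, formulas of fuzzy propositional dynamic logic (PDL) are known to be invariant under fuzzy bisimulations when they contain no tests and use implication only with truth constants. We address the converse question of which invariant properties a dynamic logic can express. Let $\mathit{fPDL}^!$ be that fragment extended with tests interpreted by the minimum. For finite signatures, we prove that a real-valued property of tree-shaped fuzzy Kripke models is a uniform limit of $\mathit{fPDL}^!$ formulas if and only if three conditions hold: it is invariant, it depends little on states behind very costly paths, and on each finite grid of truth values it is approximately determined by classical PDL. It follows that every invariant formula of fuzzy PDL, with ordinary tests and arbitrary connectives, is such a limit. On trees, the same holds for every invariant formula of weak chain logic with continuous connectives, which gives a real-valued counterpart of Carreiro's theorem. We also prove versions for finite trees and, with continuous connectives, for dynamic formulas on finite models. Neither the new tests nor the passage to limits can be omitted.

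## 1. Introduction

A logic can be related to a notion of bisimulation at two levels. A Hennessy-Milner theorem says that the logic distinguishes the right pairs of states. An expressive completeness theorem says that it defines all invariant properties within a large class. Classical results of the second kind are due to van Benthem [1] and Rosen [14] for modal logic, Janin and Walukiewicz [10] for the $\mu$-calculus, and Carreiro [4] for PDL.

Fuzzy bisimulations [5, 6] assign degrees of similarity to the states of systems with fuzzy transitions. Nguyen [12] proved invariance and Hennessy-Milner theorems for them in fuzzy PDL over residuated lattices. Over the Łukasiewicz structure, his invariance theorem excludes tests, unrestricted implication and strong conjunction, and he gave a counterexample for each. A formula using these constructors can still be invariant. This leaves open how much the restrictions lose, and which dynamic logic is complete for fuzzy bisimulations.

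We answer both questions up to uniform approximation, for the Łukasiewicz structure and finite signatures. One constructor is missing: a test $\varphi!$ that combines $\varphi$ with the rest of a computation by the minimum instead of the t-norm. Adding it to Nguyen's invariant fragment gives the logic $\mathit{fPDL}^!$. We prove the following.

1. The uniform limits of $\mathit{fPDL}^!$ formulas on trees are exactly the properties that are *invariant*, *fading* and *regular* (Theorem 4.1).
2. A dynamic formula with arbitrary tests and connectives is invariant if and only if it is such a limit (Corollary 4.8). This fails without the new tests (Proposition 4.9).
3. On trees, $\mathit{fPDL}^!$ is contained in the invariant fragment of weak chain logic with continuous connectives, and is dense in it (Theorem 5.1).

Approximation is also the form taken by the real-valued van Benthem theorems of [17, 18, 19]. Those theorems concern first-order formulas and reduce to models of bounded depth. Iteration rules out that reduction. A second obstacle is that rounding errors add up along paths, so a model need not be nearly bisimilar to its rounded version. We overcome both by bounding the cost of paths instead of their length.

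Section 2 fixes the terminology, and Section 3 shows that the three conditions are necessary. Section 4 proves that they are sufficient. Section 5 treats weak chain logic. Related work and conclusions follow in Sections 6 and 7. Appendix A contains the proof of one lemma.

## 2. Preliminaries

### 2.1. Fuzzy Kripke Models and Cost Graphs

Fix finite sets $\Sigma_A$ of actions and $\Sigma_P$ of propositions. Truth values lie in $[0,1]$, with
$$a\otimes b=\max\{0,a+b-1\},\quad (a\Rightarrow b)=\min\{1,1-a+b\},\quad (a\Leftrightarrow b)=1-|a-b|.$$
A *fuzzy Kripke model* has a non-empty set of states, values $p(x)\in[0,1]$ for $p\in\Sigma_P$, and weights $\varrho(x,y)\in[0,1]$ for $\varrho\in\Sigma_A$.

**Definition 2.1** ([12]). A fuzzy relation $Z$ between the states of two models is a *fuzzy bisimulation* if, for all $p,\varrho,x,x'$:

- $Z(x,x')\le (p(x)\Leftrightarrow p(x'))$;
- for every $y$ there is $y'$ with $Z(x,x')\otimes\varrho(x,y)\le\varrho(x',y')\otimes Z(y,y')$;
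- for every $y'$ there is $y$ with $Z(x,x')\otimes\varrho(x',y')\le\varrho(x,y)\otimes Z(y,y')$.

We will mostly calculate additively. A *cost graph* is a directed multigraph in which every node has a valuation $\Sigma_P\to[0,1]$ and every edge $g$ has an action and a cost $c(g)\in[0,\infty)$. Paths are finite, $\epsilon$ is the empty path, and $c(\pi)$ is the total cost of a path $\pi$. We regard a model as the cost graph with a $\varrho$-edge of cost $1-\varrho(x,y)$ from $x$ to $y$ whenever $\varrho(x,y)>0$.

A *tree* is a model with a root from which every state is reached by exactly one path. For $H>0$, let $T|H$ be the restriction of a tree $T$ to the states whose path from the root costs less than $H$.

The *unraveling* of a cost graph at $u$ is the tree of those paths from $u$ in which every edge costs less than $1$. It inherits the valuations, and its edges have the weights $1-c(g)$. Edges of cost at least $1$ therefore serve only for bookkeeping.

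### 2.2. Fuzzy Dynamic Logics

The formulas and programs of $\mathit{fPDL}^+$ are given by
$$\varphi::=p\mid o(\varphi,\dots,\varphi)\mid\langle\alpha\rangle\varphi,\qquad \alpha::=\varrho\mid\varphi?\mid\varphi!\mid\alpha\circ\alpha\mid\alpha\cup\alpha\mid\alpha^*.$$
Here $o$ is any function $[0,1]^m\to[0,1]$ with $m\ge0$, applied pointwise. A program denotes a regular language over the letters $\varrho$, $\varphi?$ and $\varphi!$. These letters act on a fuzzy set $F$ of states by
$$(\varrho F)(x)=\sup_y\,\varrho(x,y)\otimes F(y),\qquad \varphi?\,F=\varphi\otimes F,\qquad \varphi!\,F=\varphi\wedge F.$$
The value of $\langle\alpha\rangle\psi$ is the supremum of $\ell_1(\cdots(\ell_k\psi))$ over the words $\ell_1\cdots\ell_k$ of $\alpha$. We put $\neg\varphi=1-\varphi$ and $[\alpha]\varphi=\neg\langle\alpha\rangle\neg\varphi$, and write $\to$ for the connective given by $\Rightarrow$. The *depth* of a formula is the nesting depth of its modalities, including those inside tests.

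Since $\otimes$ distributes over suprema, this semantics agrees with that of [12] on the logic $\mathit{fPDL}$ studied there. We call $\varphi!$ a *lattice test*.

**Definition 2.2.** The logic $\mathit{fPDL}^!$ is the fragment of $\mathit{fPDL}^+$ without tests $\varphi?$ whose connectives are the constants $a\in[0,1]$, $\wedge$, $\vee$, $a\to\varphi$ and $\varphi\to a$.

Without lattice tests, this is the fragment covered by [12, Theorem 4.1] over the Łukasiewicz structure.

The semantics can also be described by *runs*. A run of $\langle\alpha\rangle\psi$ from $x$ consists of a word of $\alpha$ and a path from $x$ with the same actions. At each point, let $s$ be the $\otimes$-product of the weights and the values of the $?$-tests passed so far. A test $\varphi!$ at a state $y$ produces the *check* $s\otimes\varphi(y)$, and the last state $y$ produces the check $s\otimes\psi(y)$. The value of a run is its least check. The value of $\langle\alpha\rangle\psi$ is the supremum of the values of its runs. In particular, unraveling preserves the values of all formulas.

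**Example 2.3.** Take a path $u\to v\to w$ with both $\varrho$-weights equal to $0.9$. Let $q(u)=q(v)=0.8$, $p(u)=p(v)=0$ and $p(w)=1$. At $u$, the formula $\langle(q?\circ\varrho)^*\rangle p$ has value $0.4$. The formula $\langle(q!\circ\varrho)^*\rangle p$ has value $\min\{0.8,0.7,0.8\}=0.7$.

### 2.3. Classical PDL on Grids

An *$n$-graph* is a cost graph whose costs and propositional values are multiples of $1/n$. An *$n$-tree* is a tree that is an $n$-graph. We view an $n$-graph as a classical transition system with propositions "$p=a$" and labels $(\varrho,c)$ for $c<1$, ignoring the other edges.

For a finite set $\Gamma$ of classical PDL formulas in this signature, the *$\Gamma$-type* of a node is the set of members of $\Gamma$ that it satisfies. The type of a tree is that of its root. Types are preserved by unraveling. We use two standard facts.

**(P1)** Every finite set of formulas is contained in a finite *closed* set $\Gamma$, namely its Fischer-Ladner closure [8]. For such a set, the $\Gamma$-type of a node is determined by its valuation and the set of pairs (label, $\Gamma$-type of the target) of its outgoing edges.

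**(P2)** Let $\sim_0\,\supseteq\dots\supseteq\,\sim_K$ be symmetric relations that preserve valuations. Suppose that whenever $u\sim_{i+1}v$, every path from $u$ is matched by a path from $v$ with the same labels and with corresponding nodes related by $\sim_i$. Then $\sim_K$ preserves classical formulas of depth at most $K$. This follows by induction on the depth.

## 3. Invariance Results

From now on, $\mathcal K$ is either the class of all trees or the class of finite trees. A *query* is a map $f:\mathcal K\to[0,1]$ that respects isomorphism. A formula defines a query by evaluation at the root. For a node $u$ of a cost graph $G$, we write $f(G,u)$, or $f(u)$, for the value of $f$ on the unraveling at $u$.

In the finite case, we consider only cost graphs with finitely many paths from each node. Every construction below preserves this property, so the proofs apply to both choices of $\mathcal K$.

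**Definition 3.1.** A query $f$ is

- *invariant* if $Z(x,x')\le(f(T)\Leftrightarrow f(T'))$ for every fuzzy bisimulation $Z$ between $T,T'\in\mathcal K$, where $x,x'$ are the roots;
- *fading* if $\tau_f(H)=\sup\{|f(T)-f(T')| : T|H\cong T'|H\}$ tends to $0$ as $H\to\infty$;
- *regular* if for all $n\ge1$ and $\delta>0$ there is a finite set $\Gamma$ of classical PDL formulas such that $|f(T)-f(T')|\le\delta$ for all $n$-trees $T,T'\in\mathcal K$ of the same $\Gamma$-type.

All three properties pass to uniform limits.

**Theorem 3.2.** *Every formula of $\mathit{fPDL}^+$ defines a fading and regular query. Every formula $\varphi$ of $\mathit{fPDL}^!$ satisfies $Z(x,x')\le(\varphi(x)\Leftrightarrow\varphi(x'))$ for every fuzzy bisimulation $Z$ between arbitrary models.*

*Proof.* A run whose path costs at least $1$ has value $0$. By induction, the value of a formula of depth $d$ is determined by $T|(d+1)$. Hence the query is fading.

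For regularity, we show by induction that a formula takes finitely many values on $n$-trees, each on a classically definable set of nodes. Propositions and connectives are immediate. In a run of $\langle\alpha\rangle\psi$, the product $s$ ranges over a finitely generated submonoid of $([0,1],\otimes)$, and such a monoid is finite. So runs have finitely many possible values. For $a>0$, a finite automaton with classical tests can follow a word of $\alpha$, store $s$, and verify that every check is at least $a$. By Kleene's theorem, classical PDL expresses the existence of such a run.

For the last assertion, consider pairs of fuzzy sets $F,F'$ with $Z(x,x')\le(F(x)\Leftrightarrow F'(x'))$ for all $x,x'$. This condition is preserved by suprema and by the connectives of $\mathit{fPDL}^!$, and hence by lattice tests. It is also preserved by actions. Indeed, for every $y$ there is $y'$ with
$$Z(x,x')\otimes\varrho(x,y)\otimes F(y)\le\varrho(x',y')\otimes Z(y,y')\otimes F(y)\le\varrho(x',y')\otimes F'(y'),$$
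and symmetrically. Induction on formulas finishes the proof. ∎

**Example 3.3.** Invariance does not imply fading. The query $\sup_k(\langle\varrho\rangle[\varrho])^kp$ is invariant. Consider a path with an even number of edges, all of weight $1/2$, on which $p$ is $0$ except possibly at the last state $y$. The query has value $\min\{1/2,p(y)\}$, however long the path is.

We now restate invariance in terms of costs. A *credit function* between two cost graphs assigns a number $e(u,v)\ge0$ to some pairs of nodes, subject to two conditions on each such pair:

- the valuations of $u$ and $v$ differ by at most $e(u,v)$ at every proposition;
- every edge $g$ leaving one of the two nodes with $c(g)+e(u,v)<1$ has an *answer* $g'$ leaving the other node, with the same action, such that $e$ is defined on the pair $(u',v')$ of targets and $c(g')+e(u',v')\le c(g)+e(u,v)$.

**Lemma 3.4.** *If $f$ is invariant and $e$ is a credit function, then $|f(u)-f(v)|\le e(u,v)$ wherever $e$ is defined.*

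*Proof.* On the unravelings, let $Z$ be $\max\{0,1-e\}$ evaluated at the endpoints, and let it be $0$ where $e$ is undefined. The condition on propositions holds. For an edge $g$, the left side of the relevant inequality in Definition 2.1 is $0$ unless $c(g)+e(u,v)<1$. In that case its answer has $c(g')<1$ and satisfies the inequality. Thus $Z$ is a fuzzy bisimulation. ∎

## 4. Expressive Completeness

**Theorem 4.1.** *A query on $\mathcal K$ is a uniform limit of formulas of $\mathit{fPDL}^!$ if and only if it is invariant, fading and regular.*

Necessity follows from Theorem 3.2. In Sections 4.1–4.3 we fix an invariant, fading and regular query $f$, and write $\tau=\tau_f$.

The proof of sufficiency has three steps. Fading allows us to tolerate a small error whenever the two graphs exchange the roles of moving and answering. Regularity then allows answers to depend on a whole path announced in advance. Finally, lattice tests express the existence of such answers.

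### 4.1. Approximate Bisimulations

**Definition 4.2.** Let $\eta>0$. An *$\eta$-bisimulation* between disjoint cost graphs consists of a symmetric set $D$ of pairs, each with one node in either graph, and a symmetric function $e:D\to[0,\infty)$. For every $(u,v)\in D$ we require:

- the valuations of $u$ and $v$ differ by at most $e(u,v)$;
- there is a map $s_{uv}$ from paths starting at $u$ to paths starting at $v$, preserving action sequences and prefixes, such that the endpoints $u'$ of $\pi$ and $v'$ of $s_{uv}(\pi)$ satisfy $(u',v')\in D$ and
$$c(s_{uv}(\pi))+e(u',v')\le c(\pi)+e(u,v)+\eta. \tag{1}$$

Put $\omega(\eta)=\inf_{N\ge1}\big((N+1)\eta+\tau(N^2\eta/2)\big)$. Taking $N=\lceil\eta^{-2/3}\rceil$ shows that $\omega(\eta)\to0$ as $\eta\to0$.

**Lemma 4.3.** *For every $\eta$-bisimulation and every $(x_1,x_2)\in D$,*
$$|f(x_1)-f(x_2)|\le e(x_1,x_2)+\omega(\eta).$$

*Proof.* Fix $N\ge1$. For $L\in\{N-1,N\}$ we build a graph $X_L$ that alternates between the two given graphs. Its nodes are the tuples $z=(j,u,v,\pi)$, where $0\le j\le L$, $(u,v)\in D$ and $\pi$ is a path from $u$. Let $u',v'$ be as in (1), and put
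$$b(z)=e(u,v)+\eta+c(\pi)-c(s_{uv}(\pi)).$$
Then $b(z)\ge e(u',v')$. The node $z$ has the valuation of $u'$ and the following edges, each carrying the action of $g$:

- for every edge $g$ from $u'$, a *main edge* of cost $c(g)$ to $(j,u,v,\pi g)$;
- if $j<L$, for every edge $g$ from $v'$, a *side edge* of cost $c(g)+e(u',v')+(N-j)\eta$ to $(j+1,v',u',g)$.

If $L-j$ is even, pair $z$ with $u'$ and give the pair credit $0$. If $L-j$ is odd, pair $z$ with $v'$ and give the pair credit $b(z)+(N-j)\eta$. We check that this is a credit function between $X_L$ and the union of the given graphs. The condition on valuations is clear.

Suppose $L-j$ is even. Main edges and edges from $u'$ answer each other. The side edge for $g$ is answered by $g'=s_{v'u'}(g)$. The new credit is
$$e(u',v')+\eta+c(g)-c(g')+(N-j-1)\eta.$$
Adding $c(g')$ gives exactly the cost of the side edge.

Suppose $L-j$ is odd, so that $j<L$. The main edge for $g$, with target $z'$, is answered by the last edge $g'$ of $s_{uv}(\pi g)$, because $c(g')+b(z')=c(g)+b(z)$. Side edges and edges from $v'$ answer each other, because the new credit is $0$ and $e(u',v')\le b(z)$.

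Let $z_0=(0,x_1,x_2,\epsilon)$. By Lemma 3.4, $f(X_L,z_0)=f(x_1)$ for the even value of $L$. For the odd value,
$$|f(X_L,z_0)-f(x_2)|\le e(x_1,x_2)+(N+1)\eta.$$
The graph $X_N$ differs from $X_{N-1}$ only by its nodes with $j=N$. Reaching one from $z_0$ costs at least $\sum_{j<N}(N-j)\eta>N^2\eta/2$. So the two values of $f$ at $z_0$ differ by at most $\tau(N^2\eta/2)$. The result follows by taking the infimum over $N$. ∎

The first application is rounding. For $\eta=1/n$, let $\widehat G$ be the $n$-graph with nodes $(u,r)$, where $u\in G$ and $0\le r<\eta$, and with valuations rounded down. For an edge $g$ from $u$ to $u'$, write $r+c(g)=k+r'$ with $k\in\eta\mathbb N$ and $0\le r'<\eta$. This gives an edge of cost $k$ from $(u,r)$ to $(u',r')$.

Corresponding paths differ in cost by less than $\eta$. Lemma 4.3, with $e$ constantly $\eta$, yields
$$|f(\widehat G,(u,0))-f(G,u)|\le\eta+\omega(\eta). \tag{2}$$

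### 4.2. Plans and Covers

For $\gamma>0$, the *plan graph* $G[\gamma]$ has nodes $(u,\pi)$, where the *plan* $\pi$ is a path from $u$ in $G$. Such a node has the valuation of $u$. For every path $g\pi'$ from $u$, where $g$ ends at $u'$, it has the following edges to $(u',\pi')$, with the action of $g$:

- a *switch* of cost $c(g)+\gamma$;
- a *continuation* of cost $c(g)$, provided that $\pi=g\pi'$.

We identify $u$ with $(u,\epsilon)$.

**Lemma 4.4.** *For every $\delta>0$ there are arbitrarily small $\gamma>0$ such that $|f(G[\gamma],u)-f(G,u)|\le\delta$ for all $G$ and $u$.*

*Proof.* Choose $\eta=1/n$ with $3\eta+4\omega(\eta)\le\delta$. Let $\Gamma$ witness regularity for $n$ and $\eta$. Let $K$ be any bound on the depth of its formulas, and put $\gamma=\eta/(K+1)$.

For $m\in\{K,\infty\}$, define a variant $G^m$ of the plan graph. Its nodes $(u,\pi,k)$ also carry a *rank* $k\in\{0,\dots,K\}\cup\{m\}$. Continuations keep the rank. There are two kinds of switches:

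- a *free* switch costs $c(g)$ and leads to any smaller rank, or from rank $\infty$ to rank $\infty$;
- a *paid* switch costs $c(g)+\eta$ and leads to rank $m$.

We evaluate $f$ on $G^m$ at $(u,\epsilon,m)$ and make three comparisons.

*Comparing $G$ with $G^\infty$.* Relate nodes lying over the same node of $G$, with $e=0$. A path of $G^\infty$ is answered by its projection. A path of $G$ is answered by one paid switch followed by free switches at rank $\infty$, all with empty plans. This is an $\eta$-bisimulation, so the values differ by at most $\omega(\eta)$.

*Comparing $G^\infty$ with $G^K$.* Round both graphs as in (2). For $i\le K$, let $(u,\pi,k,r)\sim_i(u,\pi',k',r)$ if $k,k'\ge i$ or $(\pi,k)=(\pi',k')$. We verify the hypothesis of (P2).

Let $i<K$, and take a path from one of two $\sim_{i+1}$-related nodes. We answer along the same edges of $G$ and pay exactly when the given path pays. The labels and the components $r$ then agree. We keep the two paths in one of the following situations, one of which holds initially.

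(a) They have the same plan and the same rank, which is at most $i$.

(b) The given path has rank at least $i$. The answer either has rank greater than $i$, or has rank $i$ and its plan is the projection to $G$ of the rest of the given path.

A paid switch is answered by a paid switch, which leads to (b). In (a), every other edge is copied. In (b), an unpaid edge to a rank below $i$ is a free switch, and copying it leads to (a). An unpaid edge to a rank at least $i$ is answered by a continuation if the answer has rank $i$. Otherwise it is answered by a free switch to rank $i$ with the required plan. Both choices preserve (b).

In either situation the nodes are $\sim_i$-related. By (P2), the two rounded starting nodes have the same $\Gamma$-type. By (2), the values on $G^\infty$ and $G^K$ differ by at most $3\eta+2\omega(\eta)$.

*Comparing $G^K$ with $G[\gamma]$.* Again relate nodes over the same node of $G$, with $e=0$. The answer to a path begins with a switch that makes the plans equal, and afterwards copies switches and continuations. An answer in $G^K$ pays at its first switch and at every $(K+1)$-st switch thereafter. At its other switches it lowers the rank by one.

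Suppose the given path has $s$ switches after its first edge, and put $l=\lfloor s/(K+1)\rfloor$.

- If the path lies in $G^K$, its switches add at least $l\eta$ to its cost. Those of the answer add $(s+1)\gamma\le l\eta+\eta$.
- If the path lies in $G[\gamma]$, its switches add at least $s\gamma$. Those of the answer add $(l+1)\eta\le s\gamma+\eta$.

This is an $\eta$-bisimulation, so the values differ by at most $\omega(\eta)$.

The three errors sum to at most $\delta$, and $K$ can be arbitrarily large. ∎

**Definition 4.5.** A *$\kappa$-cover* of $G$ consists of a cost graph $Y$ whose edges cost at most $2$, an action-preserving graph homomorphism $Y\to G$, written with a bar, and a function $e$ from the nodes of $Y$ to $[0,\infty)$. We require:

**(C1)** the valuations of $y$ and $\bar y$ differ by at most $e(y)$;

**(C2)** $c(\bar g)+e(y')\le c(g)+e(y)$ for every edge $g$ from $y$ to $y'$;

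**(C3)** every path from $\bar y$ is the image of a path from $y$, each of whose prefixes $\sigma$, with endpoint $y'$, satisfies
$$c(\sigma)+e(y')-c(\bar\sigma)-e(y)\le\kappa\,(1+c(\sigma)). \tag{3}$$

We call the left side of (3) the *loss* of $\sigma$. It is additive under concatenation. Unlike the answers in Definition 4.2, the lifts in (C3) need not be compatible with prefixes.

**Lemma 4.6.** *For every $\delta>0$ there is $\kappa\in(0,1]$ such that $|f(y)-f(\bar y)|\le e(y)+\delta$ for every node $y$ of every $\kappa$-cover.*

*Proof.* Choose $\eta$ and $H$ with $\omega(\eta),\tau(H)\le\delta/4$. Choose $\gamma\le\eta/2$ by Lemma 4.4 for the error $\delta/4$. Choose $\kappa\in(0,1]$ with $\kappa(H/\gamma+H+3)\le\eta/2$.

The homomorphism extends to one from $Y[\gamma]$ to $G[\gamma]$. Build a graph $U$ from a copy of $G[\gamma]$ and a set of *inner nodes*. The inner nodes are the paths from $y$ in $Y[\gamma]$ of cost less than $H$, with the valuations of their endpoints.

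For an inner node $\xi$ and an edge $g$ from its endpoint, $U$ has an edge from $\xi$ with the action and cost of $g$. It leads to $\xi g$ if that is an inner node. Otherwise it leads to the image of the target of $g$ in the copy. By construction,
$$|f(U,\epsilon)-f(Y[\gamma],y)|\le\tau(H).$$

Pair every node of $U$ with its image in $G[\gamma]$. Give the pair the value $e(y')$ if the node is an inner node ending over $y'\in Y$, and the value $0$ otherwise. We show that this defines an $\eta$-bisimulation. The condition on valuations is (C1). By (C2), a path in $U$ is answered by its image.

Now take a path in $G[\gamma]$. Divide it into segments, starting one at the first edge and one at every later switch. The first edge of a segment determines a path $g\pi'$ of $G$, and the segment follows a prefix of $g\pi'$. If the answer is at an inner node, it switches to the lift of $g\pi'$ given by (C3) and continues along that lift. Once it enters the copy, it copies the given path. Each answering edge depends only on edges already seen, so prefixes are preserved.

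Every answering segment begun at an inner node costs at least $\gamma$. Hence there are at most $H/\gamma+1$ such segments. The edges taken from inner nodes have total cost at most $H+2$ in $Y$. Only the first answering edge can be a switch where the given edge is a continuation. By (3), the total error in (1) is at most
$$\gamma+\kappa(H/\gamma+1+H+2)\le\eta.$$

Lemma 4.3 gives $|f(U,\epsilon)-f(G[\gamma],\bar y)|\le e(y)+\delta/4$. Applying Lemma 4.4 to $Y$ and to $G$ completes the proof. ∎

### 4.3. Characteristic Formulas

Fix $\delta>0$, and choose the following in order:

- $\kappa$ as in Lemma 4.6, and $\lambda=\kappa/4$;
- $\zeta=1/n\le\min\{\delta,\kappa\lambda/3\}$;
- a closed set $\Gamma$ witnessing regularity for $n$ and $\delta$;
- $J\ge1$ with $\tau(J\zeta)\le\delta$.

Write $\|\varphi\|=1-\varphi$, and let $\varphi\leftrightarrow a$ abbreviate $(\varphi\to a)\wedge(a\to\varphi)$.

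We define finite sets $C_0,\dots,C_J$ of *colors*. Every color $t$ comes with a valuation, a formula $\chi_t$ of $\mathit{fPDL}^!$ and a finite $n$-tree $S_t$.

A color in $C_0$ is a valuation $a$ with values in $\{0,\zeta,\dots,1\}$. Its formula is $\chi_a=\bigwedge_p(p\leftrightarrow a(p))$. Its tree is a single state with valuation $a$.

Suppose $C_j$ is defined. A *$j$-word* is a word over $\Sigma_A\times C_j$. For $t\in C_j$ and a $j$-word $w$, define a tree $S_{t,w}$ recursively. Let $S_{t,\epsilon}=S_t$. If $w=(\varrho,t')w'$, add to the root of $S_t$ a $\varrho$-edge of cost $0$ leading to a copy of $S_{t',w'}$.

Call two non-empty $j$-words $(\varrho,t)w$ and $(\varrho',t')w'$ equivalent if $\varrho=\varrho'$ and the trees $S_{t,w}$ and $S_{t',w'}$ have the same $\Gamma$-type. Let $\mathcal W_j$ be the finite set of equivalence classes. For each class $W$, choose a representative $(\varrho_W,t)w$ and put $S_W=S_{t,w}$.

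By (P1), the class of a word can be computed by reading it from right to left. So each class $W$ is a regular language. In a regular expression for $W$, replace every letter $(\varrho,t)$ by $\varrho\circ\chi_t!$. Call the resulting program $\alpha_W$, and put $\psi_W=\langle\alpha_W\rangle1$.

For a $j$-word and a path in a model with the same actions, define
$$E(\epsilon,\epsilon)=0,\qquad E((\varrho,t)w,\,g\pi)=c(g)+\max\{\|\chi_t\|(u'),\,E(w,\pi)\},$$
where $u'$ is the target of $g$. The semantics of lattice tests gives
$$\|\psi_W\|(u)=\min\big\{1,\ \inf\{E(w,\pi): w\in W,\ \pi\text{ a path from }u\text{ with the actions of }w\}\big\}, \tag{4}$$
where the empty infimum is $\infty$.

A color in $C_{j+1}$ is a pair $t=(a,h)$, with valuation $a\in C_0$ and $h:\mathcal W_j\to\{0,\zeta,\dots,1\}$. Its formula is
$$\chi_t=\chi_a\wedge\bigwedge_{W\in\mathcal W_j}\big(\psi_W\leftrightarrow(1-h(W))\big).$$
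The root of $S_t$ has valuation $a$. For every $W\in\mathcal W_j$ and $k\in\zeta\mathbb N$ with $h(W)\le k<1-\zeta$, it has a $\varrho_W$-edge of cost $k+\zeta$ to a copy of $S_W$.

Directly from the definition,
$$\big|\,\|\psi_W\|(u)-h(W)\,\big|\le\|\chi_t\|(u). \tag{5}$$
By rounding, every state $u$ has in each $C_j$ a color $t$ with $\|\chi_t\|(u)\le\zeta$. We say that such a color *fits* $u$.

**Lemma 4.7.** *For every $T\in\mathcal K$ with root $x$ and every $t_0\in C_J$,*
$$|f(T)-f(S_{t_0})|\le\|\chi_{t_0}\|(x)+3\delta.$$

*Proof.* Let $G$ be the disjoint union of $T$ and the trees $S_W$ for $W\in\mathcal W_j$, $j<J$. Add a *dummy* $\varrho_W$-edge of cost $1$ from each state of $T$ to the root of each $S_W$. Then $f(G,x)=f(T)$. We construct a $\kappa$-cover $Y$ of $G$ and compare it with $S_{t_0}$.

*Construction.* The graph $Y$ contains a copy of $G$, mapped identically to $G$, on which $e=0$. Its other nodes are the tuples $y=(j,u,t,w,\pi)$. Here $j\le J$ is the *level*, $u\in T$, $t\in C_j$, $w$ is a $j$-word, and $\pi$ is a path in $T$ from $u$ with the actions of $w$. Such a node has the valuation of $t$, and we set
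$$\bar y=u,\qquad e(y)=\max\{\|\chi_t\|(u),\,E(w,\pi)\}.$$

For a $j$-word $w=(\varrho,t')w'$ and a matching path $\pi=g\pi'$, let $\operatorname{next}(w,\pi)=(j,u',t',w',\pi')$, where $u'$ is the target of $g$. Then
$$E(w,\pi)=c(g)+e(\operatorname{next}(w,\pi)). \tag{6}$$

The node $y$ has four kinds of edges. When $j>0$, we write $t=(a,h)$, let $W$ range over $\mathcal W_{j-1}$, and let $k$ range over $\zeta\mathbb N$.

1. If $w\ne\epsilon$, there is an edge of cost $0$ to $\operatorname{next}(w,\pi)$, lying over the first edge of $\pi$.
2. If $j>0$, there is an edge of cost $k+\zeta$ to $\operatorname{next}(w_1,\pi_1)$ whenever $w_1\in W$, $\pi_1$ is a matching path in $T$ from $u$, $h(W)\le k\le2-\zeta$, and $E(w_1,\pi_1)\le k+\zeta+\|\chi_t\|(u)$. It lies over the first edge of $\pi_1$.
3. If $j>0$, there is an edge of cost $k+\zeta$ to the root of $S_W$ in the copy whenever $\|\psi_W\|(u)=1$ and $h(W)\le k<1-\zeta$. It lies over the dummy edge.
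4. For every dummy edge $g$ from $u$, and for every edge $g$ from $u$ if $j=0$, there is an edge of cost $c(g)$ to the target of $g$ in the copy. It lies over $g$.

*The cover conditions.* Condition (C1) follows from the definition of $\chi_t$. Condition (C2) follows from (6) for edges of kinds 1 and 2, and from (5) for kind 3. It is immediate for kind 4 and within the copy.

For (C3), paths from nodes in the copy are lifted identically. Consider a path from the image of a tuple node. Divide its part in $T$ into *pieces*. Each piece is the longest remaining initial segment whose edges after the first have total cost at most $\lambda$. We lift the pieces one after another. On reaching level $0$ or a dummy edge, we use an edge of kind 4 and stay in the copy, which adds no loss.

Suppose a piece $\pi_1$ is to be lifted from a node $y$ of level $j>0$ and color $(a,h)$. Form a word $w_1$ from the actions of $\pi_1$ and colors in $C_{j-1}$ that fit its successive targets. Let $W$ be the class of $w_1$. Then $E(w_1,\pi_1)\le c(\pi_1)+\zeta$. By (4) and (5),
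$$h(W)\le c(\pi_1)+\zeta+e(y).$$

Let $k$ be the least multiple of $\zeta$ with $k\ge\max\{h(W),c(\pi_1)\}$. Then
$$c(\pi_1)\le k\le c(\pi_1)+\zeta+e(y).$$
Also $k\le2-\zeta$, since $h(W)\le1$ and $c(\pi_1)<1+\lambda$. So $\pi_1$ lifts to an edge of kind 2 and cost $k+\zeta$, followed by edges of kind 1.

At the last node of this lift we have $e\le\zeta$, and at its intermediate nodes we have $e\le\lambda+\zeta$. Every non-empty prefix of $\pi_1$ costs at least $c(\pi_1)-\lambda$. Thus the loss is at most $3\zeta$ on the whole piece, and at most $3\zeta+2\lambda$ on a prefix.

Suppose a prefix $\sigma$ of the entire lift meets $m$ pieces lifted in this way. The maximality of the pieces gives $(m-1)\lambda\le c(\bar\sigma)\le c(\sigma)$. Hence the loss of $\sigma$ is at most
$$2\lambda+3\zeta\,(1+c(\sigma)/\lambda)\le\kappa\,(1+c(\sigma)).$$
This proves (C3). For $y_0=(J,x,t_0,\epsilon,\epsilon)$, Lemma 4.6 now gives
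$$|f(Y,y_0)-f(T)|\le\|\chi_{t_0}\|(x)+\delta. \tag{7}$$

*Comparison with $S_{t_0}$.* Let $Y^-$ be $Y$ without the edges of kind 4. Those edges either cost $1$ or leave level $0$. Reaching level $0$ from $y_0$ costs at least $J\zeta$. Therefore
$$|f(Y,y_0)-f(Y^-,y_0)|\le\delta. \tag{8}$$

The part of $Y^-$ reachable from the tuple nodes is an $n$-graph. We claim that $(j,u,t,w,\pi)$ has there the $\Gamma$-type of $S_{t,w}$. We use (P1), by induction first on $j$ and then on the length of $w$.

The valuations agree, and the edge of kind 1 corresponds to the edge of cost $0$ in $S_{t,w}$. An edge of kind 2 or 3 with cost below $1$ has a label $(\varrho_W,k+\zeta)$ with $h(W)\le k<1-\zeta$. Its target has the type of $S_W$, by the induction hypothesis or by construction. So it corresponds to an edge from the root of $S_t$.

Conversely, take any such $W$ and $k$. If $\|\psi_W\|(u)=1$, there is a corresponding edge of kind 3. Otherwise, (5) shows that the infimum in (4) is at most $k+\|\chi_t\|(u)$. Since $\zeta>0$, there is a corresponding edge of kind 2. This proves the claim.

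By the choice of $\Gamma$, we get $|f(Y^-,y_0)-f(S_{t_0})|\le\delta$. Together with (7) and (8), this proves the lemma. ∎

*Proof of Theorem 4.1.* Consider the following formula of $\mathit{fPDL}^!$:
$$\varphi=\bigwedge_{t\in C_J}\big(\chi_t\to f(S_t)\big).$$
Its value at the root $x$ of $T$ is $\min\{1,\min_t(\|\chi_t\|(x)+f(S_t))\}$. By Lemma 4.7, this is at least $f(T)-3\delta$. Taking a color that fits $x$ shows that it is at most $f(T)+2\zeta+3\delta$. Hence $|\varphi-f|\le5\delta$ on $\mathcal K$. ∎

### 4.4. Invariant Formulas of the Full Logic

**Corollary 4.8.** *Let $\varphi$ be a formula of $\mathit{fPDL}^+$.*

1. *It is invariant under fuzzy bisimulations between arbitrary models if and only if it is a uniform limit, over all models and states, of formulas of $\mathit{fPDL}^!$.*
2. *If its connectives are continuous, the same equivalence holds with both sides restricted to finite models.*

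*Proof.* In both cases, uniform limits are invariant by Theorem 3.2. For the converse, Theorems 3.2 and 4.1 give an approximant $\psi$ on all trees, or on finite trees. Unraveling then proves the first assertion.

For the second, take a finite model in which all weights are below $1$. Its unravelings have finite restrictions $T|H$, and for large $H$ these restrictions preserve the values of $\varphi$ and $\psi$. So the error bound holds on this model.

On a fixed finite domain, both formulas are continuous in the weights. To see this, follow a run in a finite automaton for its program. A part between two occurrences of the same pair of automaton state and model state can be removed without lowering the value. Each modality is therefore a maximum over finitely many runs, and continuity follows by induction. Thus the error bound extends to weights equal to $1$. ∎

In particular, the second assertion applies to every formula of the logic $\mathit{fPDL}$ that is invariant in the sense of [12]. The next result shows that the invariant fragment of [12] does not suffice to approximate these formulas.

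**Proposition 4.9.** *With one action and two propositions, there is an invariant formula of $\mathit{fPDL}$ whose uniform distance from every test-free formula of $\mathit{fPDL}^+$ is at least $1/16$, even on finite models.*

*Proof.* Put $q'=(\frac12\to q)$, $\theta=[\varrho^*](q\vee\neg q)$ and
$$\varphi=\tfrac78\vee\big(\theta\wedge\langle(q'?\circ\varrho)^*\rangle p\big).$$
We first show that replacing $q'?$ by $q'!$ does not change $\varphi$. This is clear where $\theta\le7/8$. Where $\theta>7/8$, take a run of value above $7/8$ under either reading. Its path costs less than $1/8$, so $q\vee\neg q>3/4$ along it. Each of its tests has $q'>7/8$, and hence $q>3/8$. These inequalities force $q>3/4$ and $q'=1$. The run therefore has the same value under both readings. By Theorem 3.2, $\varphi$ is invariant.

Let $\psi$ have no tests of either kind. The sets of lengths of the words of its programs are periodic from some $b\ge1$ on, with a common period $d$. For a multiple $m$ of $d$, take the directed cycle on $\mathbb Z_{2m}$ with weights $1$. Let $q$ be $0$ at the states $0,m$ and $1$ elsewhere. Let $p$ be $1$ at state $0$ and $0$ elsewhere.

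We claim that a subformula of $\psi$ of depth at most $r$ has equal values at any two states that are congruent modulo $d$ and lie more than $rb$ steps before the next state in $\{0,m\}$. In the induction step, lengths below $b$ are handled by the induction hypothesis. The remaining lengths reach the same set of states from both starting points.

For large $m$ it follows that $\psi(1)=\psi(m+1)$. But $\varphi(1)=7/8$ and $\varphi(m+1)=1$. ∎

**Remark 4.10.** Limits cannot be omitted from Theorem 4.1, Corollary 4.8 or Theorem 5.1 below. The formula $p/2$ is invariant and uses only a continuous connective. On one-state trees, however, every formula of $\mathit{fPDL}^!$ is piecewise linear in $p$ with slopes in $\{-1,0,1\}$.

## 5. The Invariant Fragment of Weak Chain Logic

A *finite chain* in a tree is a set of states lying on one finite path from the root. The logic $\mathit{fWCL}$ has variables $x,y,\dots$ for states and $X,Y,\dots$ for finite chains. Its atoms are
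$$p(x),\qquad\varrho(x,y),\qquad R(x,y),\qquad x=y,\qquad x\in X.$$
The last two are crisp. The value of $R(x,y)$ is the $\otimes$-product of the weights on the path from $x$ to $y$, or $0$ if there is no such path.

Formulas are built with arbitrary continuous connectives and with the quantifiers $\sup$ and $\inf$ over both kinds of variables. In particular, all Łukasiewicz connectives are available. A formula $\varphi(x)$ with one free variable defines a query by taking $x$ to be the root.

**Theorem 5.1.** *On trees, every formula of $\mathit{fPDL}^!$ is equivalent to an invariant formula of $\mathit{fWCL}$. Conversely, a formula $\varphi(x)$ of $\mathit{fWCL}$ is invariant on $\mathcal K$ if and only if it is a uniform limit on $\mathcal K$ of formulas of $\mathit{fPDL}^!$.*

The quantifiers of $\mathit{fWCL}$ reach states at any cost from the root, so fading requires an argument. We derive it from a continuity property that does not refer to any logic.

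Call two trees *$\varepsilon$-close* if they have the same states, edges, actions and valuations, and their values of $\varrho(x,y)$ and $R(x,y)$ all differ by at most $\varepsilon$. Let $\mu_f(\varepsilon)$ be the supremum of $|f(T)-f(T')|$ over $\varepsilon$-close trees in $\mathcal K$. A query $f$ is *robust* if $\mu_f(\varepsilon)\to0$ as $\varepsilon\to0$.

**Lemma 5.2.** *Every invariant and robust query $f$ is fading. For $N\ge2$,*
$$\tau_f(N+1)\le 2/N+2\mu_f(1/N).$$

*Proof.* Put $\varepsilon=1/N$. Given a tree, delete all edges of cost at least $1-\varepsilon$, together with their subtrees. By Lemma 3.4 with constant credit $\varepsilon$, this changes $f$ by at most $\varepsilon$. Call the result $T$.

Let $i(u)$ be the integer part of the cost of the path from the root to $u$. It increases by at most one along each edge. Call $u$ *final* if it is the first state on its branch with $i(u)=N$.

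For $0\le j\le N$, obtain a cost graph $T_j$ by changing $T$ at every final state $u$. Replace each $p(u)$ by $\max\{0,p(u)-j\varepsilon\}$, and add $j\varepsilon$ to the costs of the outgoing edges. Then $T_0=T$, whereas the unraveling of $T_N$ is determined by $T|(N+1)$.

We define graphs $A$ and $B$ with nodes $(u,j)$, where $u$ is not strictly below a final state and $0\le j\le i(u)$. If $u$ is final, $(u,j)$ is the root of a copy of the subtree of $T_j$ at $u$. Otherwise it has the valuation of $u$, and each edge from $u$ to $u'$ of cost $c$ gives the following edges:

- if $i(u')=i(u)$, an edge of cost $c$ to $(u',j)$;
- if $i(u')=i(u)+1$, edges to $(u',j)$ and $(u',j+1)$, with respective costs $c$ and $c+\varepsilon$ in $A$, and $c+\varepsilon$ and $c$ in $B$.

Pair $(u,j)$ in $A$ with $u$ in $T_0$, with credit $j\varepsilon$. Pair $(u,j)$ in $B$ with $u$ in $T_N$, with credit $(i(u)-j)\varepsilon$. Below final states, pair corresponding nodes with credit $0$.

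Both assignments are credit functions. Above final states, an edge of cost $c$ keeps the credit, and an edge of cost $c+\varepsilon$ raises it by $\varepsilon$. Edges of $T_0$ and $T_N$ are answered by edges of the first kind. At a final state, the credit covers the differences in valuations and outgoing costs. Hence, at the roots, $f(A)=f(T_0)$ and $f(B)=f(T_N)$.

The unravelings of $A$ and $B$ have the same edges, since $c+\varepsilon<1$. A path containing at most one edge on which their costs differ has costs within $\varepsilon$ in the two trees. A path containing two such edges costs more than $1$ in both. So the unravelings are $\varepsilon$-close.

It follows that $f(T_N)$ is within $\varepsilon+\mu_f(\varepsilon)$ of the value on the original tree. It depends only on the restriction of that tree to cost less than $N+1$, which gives the bound. ∎

**Lemma 5.3.** *Every formula $\varphi(x)$ of $\mathit{fWCL}$ that is invariant on $\mathcal K$ defines a regular query on $\mathcal K$.*

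This lemma is essentially the classical theorem of Carreiro [4]. We need it under invariance on trees or finite trees only, so a proof is given in Appendix A.

*Proof of Theorem 5.1.* Every formula of $\mathit{fWCL}$ is robust. Indeed, $\varepsilon$-close trees have the same chains, the connectives are uniformly continuous, and the quantifiers do not increase uniform distance. The second assertion now follows from Lemmas 5.2 and 5.3 and Theorem 4.1.

For the first assertion, only $\langle\alpha\rangle\psi$ needs translation. Take a finite automaton for $\alpha\circ\psi!$ and merge each block of consecutive tests into a conjunction. Up to equivalence, only finitely many conjunctions arise. This gives a finite automaton over $\Sigma_A$ whose states $q$ carry formulas $\theta_q$, such that
$$(\langle\alpha\rangle\psi)(x)=\sup\ \min_{i\le l}\ R(x,x_i)\otimes\theta_{q_i}(x_i).$$
The supremum is over paths $x=x_0,\dots,x_l$ and accepting runs $q_0,\dots,q_l$ on their actions. By induction, the formulas $\theta_q$ have translations.

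Take the supremum, over finite chains $X_q$, of the minimum of the following formulas:

- $\max_{q\text{ initial}}(x\in X_q)$;
- $\inf_z\big(z\in X_q\Rightarrow R(x,z)\otimes\theta_q(z)\big)$, for every $q$;
- $\inf_z\big(z\in X_q\Rightarrow\max_{(q,\varrho,q')}\sup_{z'}(z'\in X_{q'}\wedge\varrho(z,z'))\big)$, for every non-final $q$, where the maximum is over the transitions from $q$.

An accepting run supplies the chains $X_q=\{x_i:q_i=q\}$. These give at least the value of the run, because every weight on its path is at least $R(x,x_l)$.

Conversely, suppose some chains give a positive value. Start at $x$ and follow the successors provided by the third formula. The chains are finite and the tree has no cycles, so a final state of the automaton is reached. By the second formula, the resulting run has at least the given value. The translation is therefore correct, and it is invariant by Theorem 3.2. ∎

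## 6. Related Work and Discussion

The starting point of this work is Nguyen's article [12], which builds on fuzzy bisimulations for automata [5] and for Gödel modal logic [6]. His later work [13] gives preservation and Hennessy-Milner theorems for fuzzy directed simulations. These results cover many residuated lattices, but they compare individual states and do not address expressive completeness. Sedlár [15] studies decidability and axiomatization of finitely-valued PDL. Hansen and Poiger [9] study many-valued dynamic logics coalgebraically, including safety for bisimulation and behavioral equivalence.

The closest real-valued results are the van Benthem theorems of Wild, Schröder, Pattinson and König [18, 19] and their coalgebraic generalization [17]. They approximate invariant first-order formulas by modal formulas of bounded rank, and the logics involved have non-expansive connectives. The treatment of Łukasiewicz connectives is listed as further work in [18, 19]. Our theorems allow those connectives, iteration and chain quantifiers. On the other hand, the depth of our approximants grows with the required precision.

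The closest classical result is Carreiro's characterization of PDL by weak chain logic [4]. It underlies Lemma 5.3, whose proof uses the standard composition method (see [16] for chain logic). What is new is the passage from finite grids to arbitrary real weights in Section 4, together with Lemma 5.2.

Several ingredients have earlier sources. Credits are the initial credits of energy games [3]. The final formula in the proof of Theorem 4.1 is a finite form of McShane's extension formula [11]. Lattice tests come from the usual translation of tests into conjunctions, and the combination of minima with weighted modalities occurs in the quantitative $\mu$-calculus [7]. The cycle argument in Proposition 4.9 follows Berman and Paterson [2].

## 7. Conclusions

Over the Łukasiewicz structure and a finite signature, we have characterized the uniform closure of $\mathit{fPDL}^!$ on trees by invariance, fading and regularity. This closure contains all invariant formulas of fuzzy PDL with arbitrary connectives and tests. It also equals the closure of the invariant fragment of weak chain logic with continuous connectives. Up to approximation, adding lattice tests thus recovers everything lost by the syntactic restrictions of [12].

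We have not determined whether exact equivalence holds when only Łukasiewicz connectives and constants are allowed. The product t-norm also remains open. Our proofs of fading use the fact that a path of cost at least $1$ has weight $0$, which has no counterpart for the product.

## Appendix A. Proof of Lemma 5.3

Fix $n$. On $n$-trees, each atom of $\mathit{fWCL}$ takes finitely many values. Each value is first-order definable from the labels, the valuations and the ancestor order. For a positive value of $R(x,y)$, it suffices to list the fewer than $n$ edges of positive cost between $x$ and $y$.

By induction, every subformula of $\varphi$ takes finitely many values on $n$-trees, and each value is definable in classical weak chain logic. We present that logic with chain variables only, treating states as singletons. Its atoms express inclusion, emptiness, being a singleton, and the root, valuation, edge and order relations on singletons.

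Let $\mathrm{tp}_i$ denote the theory of quantifier rank $i$. For a fixed number of parameters there are finitely many such theories. For some $r\ge1$, the value of $\varphi$ on an $n$-tree $T$ is determined by $\mathrm{tp}_r(T)$.

We use the following composition property. For $i\le r$ and a finite chain $X$, the theory $\mathrm{tp}_i(T,X)$ is determined by:

- the valuation of the root and whether the root belongs to $X$;
- the number of children, counted up to $r$, having each possible edge label and each possible rank-$i$ theory of their subtree with $X$ restricted to it.

To verify this, play the $i$-round Ehrenfeucht-Fraïssé game. A chain meets the subtree of at most one child. Duplicator maintains a matching of the children used so far. When a new child is used, she matches it with an unused child having the same label and theory. She follows a winning strategy within the matched subtrees and copies membership of the root. Her answer is again a finite chain, and all atomic relations are preserved.

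Let $T^\sharp$ be obtained by replacing each edge of $T$ with $r+1$ parallel copies and unraveling. It belongs to $\mathcal K$ whenever $T$ does, and $\varphi(T^\sharp)=\varphi(T)$ by invariance. We show, for $i\le r$, that there is a finite set $\Gamma_i$ of classical PDL formulas such that the $\Gamma_i$-type of $T$ determines $\mathrm{tp}_i(T^\sharp)$.

For $i=0$, take the empty set. Suppose $\Gamma_i$ is given and $i<r$. The theory $\mathrm{tp}_{i+1}(T^\sharp)$ is determined by the set of theories $\mathrm{tp}_i(T^\sharp,X)$. Each $X$ is described by marking some states on a path of $T^\sharp$ from the root. Such a path projects to a path of $T$, and every marked path of $T$ from the root arises in this way.

At a node of the path, every pair (label, unmarked rank-$i$ theory) that occurs among its children occurs at least $r$ times off the path. The set of these pairs is determined by which formulas $\langle\ell\rangle\theta$ hold at the corresponding node of $T$. Here $\ell$ ranges over the labels and $\theta$ over descriptions of $\Gamma_i$-types.

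By the composition property, a finite automaton computes $\mathrm{tp}_i(T^\sharp,X)$ while reading the path upwards. Its input consists of the labels, the valuations, the marks and the truth values of these formulas. Reverse this automaton and let it guess the marks. By Kleene's theorem, for each possible theory $s$ there is a classical program $\beta_s$ such that $T$ satisfies $\langle\beta_s\rangle\top$ exactly when $\mathrm{tp}_i(T^\sharp,X)=s$ for some $X$. Let $\Gamma_{i+1}$ consist of these formulas.

Thus the $\Gamma_r$-type of an $n$-tree in $\mathcal K$ determines the value of $\varphi$, and the query is regular. ∎
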